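\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Age of Information of Multi-user Mobile Edge Computing with Exponential FCFS Servers:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the average age of information (AoI) and the average peak AoI (PAoI) of a mobile edge computing (MEC) system whose packets visit a shared edge server, a shared channel, and a private local server. We assume Poisson packet generation, independent exponential service times, and stable first-come-first-served (FCFS) queues with infinite buffers. The main theorem of Tang, Sun, Yang, and Zhou gives rational expressions for both metrics. We show that it cannot be proved as stated: its average AoI expression is false for multiple users, and no rational function of the rates can replace it. We then give a short proof of a corrected theorem under the same assumptions. The PAoI expression is unchanged. The exact average AoI is rational for one user, involves square roots when only the channel is shared, and otherwise involves an explicit one-dimensional integral. The proof reverses time and follows a single packet, so that no joint density of consecutive packets is needed.
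\end{abstract}

\section{Introduction}

Real-time monitoring and control depend on how recent the information at a receiver is. The age of information (AoI) measures this by the time since the generation of the newest delivered update. For a single source, \cite{Kaul2012} obtained the average AoI of the first-come-first-served (FCFS) $M/M/1$ queue, and \cite{Yates2019} proposed an extension to several sources. That extension contains an error, which was corrected in \cite{Moltafet} through the transient queue-length distribution and in \cite{KaulYates} through stochastic hybrid systems. Later, \cite{Inoue} used the transient workload to treat general service times.

Less is known about FCFS queues in series. The authors of \cite{Kam} solved the case of one source and two exponential servers. For longer lines, bounds were given in \cite{Miguelez} and, with cross traffic, in \cite{Chiariotti}.

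Such lines arise in mobile edge computing (MEC), where a packet is processed partly at a base station (BS) and partly at a user equipment (UE). Tang, Sun, Yang, and Zhou \cite{Tang} modeled a multi-user MEC system by two shared queues followed by a private queue. Their Theorem~1 states rational expressions for the average AoI and the average peak AoI (PAoI). Its derivation follows two consecutive packets through the three queues, splits into cases at each shared queue, and evaluates multiple integrals of conditional densities that contain Bessel functions. It also repeats the faulty step of \cite{Yates2019}. This leaves the question of what the average AoI of this system is, and how directly it can be derived. We know of no earlier exact answer.

In this paper, we answer this question under the assumptions of \cite{Tang}, namely Poisson generation, independent exponential service times, and stable infinite-buffer FCFS queues. Our contributions are the following.
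\begin{itemize}
\item We derive the exact average AoI and PAoI for any number of UEs, heterogeneous rates, and any offloading ratio. After time reversal the private queue comes first, and conditioning on whether it is empty removes it. For one UE, repeating this step is the whole proof. For several UEs, the two shared queues are handled by two test functions and one application of the residue theorem.
\item We determine what holds in \cite[Theorem~1]{Tang}. Its PAoI expression is correct. Its AoI expression is correct for one UE, wherever it is defined, once a missing factor is restored. For several UEs it is false with or without that factor. Thus, what we prove is a corrected theorem and not the printed one.
\end{itemize}

We clarify which ideas are borrowed. The product form and the time reversal of the network are classical \cite{Kelly}. The average AoI is written as the mean delivery time of the first fresh packet in \cite{Dadlani}, and we use a time-reversed form of this representation. The role of the transient queue fed by the other sources appears, for one server, in \cite{Moltafet,Inoue}. Eliminating an unknown boundary function between conjugate zeros of a kernel is the method of \cite{Fayolle}, which \cite{Blanc} applied to the transient tandem queue. Of these works, only \cite{Kelly} supplies a result used in our proofs.

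Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the exact expressions. Section~\ref{sec:comp} compares them with \cite{Tang}, Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:conc} concludes. The main proofs are in the appendices.

\section{System Model and Average AoI}\label{sec:model}

\subsection{Computing Schemes}

A BS generates packets for UEs $U_1,\dots,U_N$ according to independent Poisson processes with positive rates $\lambda_1,\dots,\lambda_N$. A packet of $U_n$ visits the edge server, the channel, and the local server of $U_n$, in this order. Each is a single-server FCFS queue with an infinite buffer, and the first two are shared by all UEs. The service times are independent and exponential, with respective rates $\mu_B'=\mu_B/p$, $\mu_D$, and $\mu_n'=\mu_n/(1-p)$, where $p$ is the offloading ratio. There are three schemes:
\begin{enumerate}
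\item \textit{Local computing} ($p=0$): the edge queue is absent.
\item \textit{Edge computing} ($p=1$): the local queues are absent.
\item \textit{Partial computing} ($0<p<1$): all queues are present.
\end{enumerate}

We fix $U_n$, call its packets \emph{tagged}, and write
\begin{align*}
a=\lambda_n,\quad b=\sum_{k\ne n}\lambda_k,\quad \lambda=a+b,\quad \mu_1=\mu_D,\quad \mu_2=\mu_B',\quad \nu=\mu_n'.
\end{align*}
Throughout, we assume stability, i.e., $\lambda<\mu_1$, $\lambda<\mu_2$, and $a<\nu$. The local queues of the other UEs do not affect $U_n$ and are ignored.

\subsection{Average AoI and PAoI}

The AoI of $U_n$ at time $t$ is $t-u(t)$, where $u(t)$ is the generation time of the last tagged packet to have completed its route. The average AoI $\Delta$ is its long-run time average. The average PAoI $\Omega$ is the long-run average of its values just before tagged deliveries. By ergodicity, both can be computed in equilibrium. Thus, $\Delta$ is the mean AoI at time $0$. Each peak is an inter-generation time plus a sojourn time, so $\Omega$ is $1/a$ plus the mean sojourn time of a tagged packet.

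\section{Characterizing Average AoI and PAoI}\label{sec:main}

In this section, we first treat partial computing and then the special cases. The multi-user expression uses the following notation. For $b>0$ and $s\ge a$, let
\begin{align*}
\mu_0=s+b,\quad \sigma=\mu_0+\mu_1+\mu_2,\quad c=b\mu_1\mu_2,\quad W(z)=(z-\lambda)\prod_{i=0}^2(z-\mu_i).
\end{align*}
Let $\xi$ be the largest real root of $z^2(\sigma-2z)=c$. Since $(\sigma/3)^3\ge\mu_0\mu_1\mu_2>c$, we have $\lambda<\sigma/3<\xi<\sigma/2$. Define
\begin{align}\label{eq:J}
J(s)=\frac{c}{\pi}\int_0^{\sigma-2\xi}\frac{|\zeta_x-x|^2\,\mathrm{Im}\,\zeta_x}{x^2\,|W(\zeta_x)|^2}\,\mathrm{d}x,\qquad
\zeta_x=\frac{\sigma-x}{2}+\mathrm{i}\sqrt{\frac cx-\frac{(\sigma-x)^2}{4}}.
\end{align}
For $\{i,j,l\}=\{0,1,2\}$, let $z_i>\max(\mu_j,\mu_l)$ be the larger of the two positive roots of
\begin{align}\label{eq:zi}
(z-\mu_j)(z-\mu_l)=s\mu_1\mu_2/\mu_i.
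\end{align}
Finally, let $m=\mu_i$ be the largest of $\mu_0,\mu_1,\mu_2$, and set
\begin{align}\label{eq:K}
K(s)=\frac{z_i\,\big(c-m^2(\sigma-2m)\big)}{s\mu_1\mu_2(z_i-\lambda)W'(m)}\quad\text{if }m>\xi,\qquad K(s)=0\quad\text{otherwise}.
\end{align}

\begin{Theorem}\label{thm:main}
In the stable system of Section~\ref{sec:model} with partial computing, the average PAoI and the average AoI of $U_n$ are
\begin{align}
\Omega&=\frac1a+\frac1{\mu_1-\lambda}+\frac1{\mu_2-\lambda}+\frac1{\nu-a},\label{eq:PAoI}\\
\Delta&=\Omega-\frac a{\nu^2}-G(a)+\frac a\nu\,G(\nu).\label{eq:AoI}
\end{align}
Here, for $N=1$,
\begin{align}\label{eq:G1}
G(s)=\sum_{i=1}^2\frac{a}{\mu_i(s+\mu_i-a)}-\frac{as}{(s+\mu_1-a)(s+\mu_2-a)(\mu_1+\mu_2-a)},
\end{align}
and for $N\ge2$ and $s\ge a$,
\begin{align}\label{eq:G2}
G(s)=\frac a\lambda\left(\frac1s-(\mu_1-\lambda)(\mu_2-\lambda)\big(J(s)+K(s)\big)\right).
\end{align}
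\end{Theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:A}.
\end{IEEEproof}

The service rates need not be distinct. The proof shows that $G(s)$ is the reduction in the mean delay of the shared queues after the tagged source has been silent for an exponential time of rate $s$. The same argument covers the other two schemes.

\begin{Corollary}\label{cor:local}
With local computing and any $N\ge1$, we have $\Omega=\frac1a+\frac1{\mu_1-\lambda}+\frac1{\nu-a}$, and \eqref{eq:AoI} holds with
\begin{align}\label{eq:Gl}
G(s)=\frac{a(y-\mu_1)}{s\mu_1(y-\lambda)},
\end{align}
where $y$ is the larger root of $(y-\mu_1)(y-b)=sy$.
\end{Corollary}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:B}.
\end{IEEEproof}

\begin{Corollary}\label{cor:edge}
With edge computing, we have $\Omega=\frac1a+\frac1{\mu_1-\lambda}+\frac1{\mu_2-\lambda}$ and $\Delta=\Omega-G(a)$, where $G$ is as in Theorem~\ref{thm:main}.
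\end{Corollary}
\begin{IEEEproof}
Apply Lemma~\ref{lem:age} of Appendix~\ref{app:A} to the two shared queues alone.
\end{IEEEproof}

For one UE, put $\mu_3=\nu$ and $d_{ij}=\mu_i+\mu_j-a$. Substituting \eqref{eq:G1} into \eqref{eq:AoI} gives the symmetric expression
\begin{align}\label{eq:single}
\Delta=\Omega-\sum_{i=1}^3\frac a{\mu_i^2}+\sum_{1\le i<j\le3}\frac{a^2}{\mu_i\mu_jd_{ij}}-\frac{a^2}{d_{12}d_{13}d_{23}}.
\end{align}

\section{Comparison with the Earlier Expression}\label{sec:comp}

The average PAoI in \cite[Theorem~1]{Tang} is \eqref{eq:PAoI}. In our notation, the average AoI stated there is
\begin{align}\label{eq:old}
\Delta^{\circ}={}&\frac1a+\frac1{\mu_1}+\frac1{\mu_2}+\frac1\nu+\frac b{\mu_2(\mu_2-b)}+\frac{a^2b}{\mu_2(\mu_2-b)^3}+\frac{a^2}{(\mu_2-\lambda)(\mu_2-b)^2}\notag\\
&+a\,(\Phi_{B,D}+\Phi_{L,D}+\Phi_{B,U}+\Phi_{L,U}),
\end{align}
where the $\Phi$'s are the four rational functions displayed with that theorem. The last term of $\Phi_{L,U}$ has the wrong physical dimension, since its denominator lacks the factor $\mu_1+\nu-\lambda$. We denote by $\Delta^*$ the expression with this factor restored.

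\begin{Theorem}\label{thm:comp}
Consider the stable system with partial computing.
\begin{enumerate}
\item If $N=1$ and $\mu_1,\mu_2,\nu$ are distinct, then $\Delta=\Delta^*$.
\item If $a=1$, $b=4$, $\mu_1=6$, and $\nu=4$, then $\Delta^*<\Delta<\Delta^\circ$ for all sufficiently large $\mu_2$.
\item If $N\ge2$, no rational function of the rates equals $\Delta$ throughout the stable region.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:C}.
\end{IEEEproof}

The faulty step can be seen directly. Suppose that two consecutive tagged packets are generated $t$ time units apart, and that the first leaves the edge server before the second is generated. In \cite[Appendix~A]{Tang}, the number of packets found by the second is taken to be geometric with mean $b/(\mu_2-b)$, for every $t$. However, all of those packets were generated during the $t$ time units, and such packets do not influence the conditioning event. The conditional mean is therefore at most $bt$, which tends to $0$ with $t$. This is the error that \cite{Moltafet,KaulYates} corrected for a single queue.

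\section{Numerical Results}\label{sec:num}

In this section, we take five UEs with unit generation rates, so that $a=1$ and $b=4$, and we set $\mu_1=6$. Table~\ref{tab} lists exact limits as $\mu_2\to\infty$. The first row is computed in Appendix~\ref{app:C}. In the second row only one shared queue remains, which allows an independent check: the single-queue formula of \cite[Theorem~2]{KaulYates} also gives $17/9$. The relative errors of the earlier expression are below $3\%$ in both rows.

\begin{table}[h]
\centering
\caption{Average AoI for $a=1$, $b=4$, $\mu_1=6$, and $\mu_2\to\infty$}\label{tab}
\begin{tabular}{c|ccc}
 & Exact, $\Delta$ & As printed, $\Delta^\circ$ & Factor restored, $\Delta^*$\\\hline
$\nu=4$ & $1093/504\approx2.1687$ & $873/400=2.1825$ & $2539/1200\approx2.1158$\\
$\nu\to\infty$ & $17/9\approx1.8889$ & $11/6\approx1.8333$ & $11/6\approx1.8333$
\end{tabular}
\end{table}

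\section{Conclusion}\label{sec:conc}

We derived the exact average AoI and PAoI of a multi-user MEC system with Poisson generation and stable exponential FCFS queues. Time reversal reduced the problem to the delay of one packet, and one conditioning step removed the local server. The result confirms the PAoI expression of \cite{Tang} and, up to a missing factor, its single-user AoI expression. It replaces the multi-user AoI expression, which is false.

\appendices

\section{Proof for Theorem~\ref{thm:main}}\label{app:A}

Besides Little's law and the fact that Poisson arrivals see time averages, we use the following classical result \cite[Sec.~3.1]{Kelly}. Consider an open network of stable single-server FCFS queues, with exponential service rates that depend only on the queue, and with independent Poisson classes that follow fixed routes. In equilibrium, the queue lengths are independent and geometric, with the loads as parameters. The class of a queued packet is distributed in proportion to the arrival rates at that queue. Moreover, the time reversal of the network is the equilibrium network of the same kind with every route reversed.

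The mean numbers of tagged packets in our three queues are thus $a/(\mu_1-\lambda)$, $a/(\mu_2-\lambda)$, and $a/(\nu-a)$. Little's law gives \eqref{eq:PAoI}.

\subsection{Reduction to the Shared Queues}

From now on, we work in the reversed system. Tagged packets visit the queues with rates $\nu,\mu_1,\mu_2$ in this order, and the other packets enter at the queue with rate $\mu_1$. By a \emph{line} we mean this system, or what is left after deleting leading queues that serve only tagged packets. The state of a line is its vector $k$ of queue lengths. For a line, we denote by
\begin{itemize}
\item $\pi$ the equilibrium law;
\item $h(k)$ the mean sojourn time of a tagged packet that finds state $k$;
\item $A$ the operator $Af(k)=f(k+e_1)$, which adds a packet to the first queue;
\item $L$ the generator when tagged arrivals are switched off;
\item $\pi_s$ the law reached from $\pi$ under $L$ after an independent exponential time of rate $s$.
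\end{itemize}
We write $\pi f=\sum_k\pi(k)f(k)$. Stationarity of $\pi$ under $L+a(A-1)$ and the resolvent equation give
\begin{align}\label{eq:basic}
\pi L=a\pi(1-A),\qquad \pi_s(s-L)=s\pi.
\end{align}
With common service clocks, switching off arrivals can only shorten the queues, so $\pi_s$ is stochastically dominated by $\pi$. Hence, \eqref{eq:basic} may be applied to functions of linear growth and to $\pi$-integrable products of exponentials. We use no other functions.

We call $\pi h-\pi_sh$ the \emph{saving} of the line. It is continuous in $s$. We define $G(s)$ as the saving of the line formed by the shared queues.

\begin{Lemma}\label{lem:age}
If $\widehat G$ is the saving of the whole reversed system, then $\Delta=\Omega-\widehat G(a)$.
\end{Lemma}
\begin{IEEEproof}
Under time reversal, the last tagged packet delivered before time $0$ becomes the first tagged packet to enter after time $0$, and the AoI at time $0$ becomes its exit time. This packet enters after an exponential time of rate $a$ and finds the law $\pi_a$. Hence $\Delta=1/a+\pi_ah$, whereas $\Omega=1/a+\pi h$.
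\end{IEEEproof}

\begin{Lemma}\label{lem:peel}
Suppose that the first queue of a line has rate $\mu$ and serves only tagged packets. Let $G^+$ and $G^-$ be the savings with and without this queue, where $G^-=0$ if no queue remains. Then, for $s\ne\mu$,
\begin{align}\label{eq:peel}
(s+\mu-a)\,G^+(s)=\frac a\mu+(\mu-a)\,\frac{\mu G^-(s)-sG^-(\mu)}{\mu-s}.
\end{align}
\end{Lemma}
\begin{IEEEproof}
With probability $a/\mu$, the first queue is nonempty at time $0$. As its length is geometric, the conditional initial law is then $\pi A$. By \eqref{eq:basic}, $a\pi A=\pi(s-L)+(a-s)\pi$. Multiplying by $s(s-L)^{-1}$ shows that the law after the exponential time is $(s\pi+(a-s)\pi_s)/a$. The conditional saving is therefore $(a-s)G^+(s)/a$.

Otherwise, the packet does not wait at the first queue, which saves $\frac1{\mu-a}-\frac1\mu=\frac{a}{\mu(\mu-a)}$. The rest of the line starts in equilibrium and receives no tagged packet before this one. The packet reaches it after the sum of independent exponential times of rates $s$ and $\mu$, whose density is $(\mu\cdot se^{-st}-s\cdot\mu e^{-\mu t})/(\mu-s)$. Combining the two cases gives
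\begin{align*}
G^+(s)=\frac{a-s}{\mu}\,G^+(s)+\frac{\mu-a}\mu\left(\frac a{\mu(\mu-a)}+\frac{\mu G^-(s)-sG^-(\mu)}{\mu-s}\right),
\end{align*}
which is \eqref{eq:peel}.
\end{IEEEproof}

Taking $\mu=\nu$ and $s=a$ gives $\widehat G(a)=a/\nu^2+G(a)-aG(\nu)/\nu$. With Lemma~\ref{lem:age}, this proves \eqref{eq:AoI}.

If $N=1$, every queue serves only tagged packets. By \eqref{eq:peel}, the last queue alone has saving $a/(\mu_2(s+\mu_2-a))$. A second application gives
\begin{align*}
(s+\mu_1-a)\,G(s)=\frac a{\mu_1}+\frac{a(\mu_1-a)(s+\mu_1+\mu_2-a)}{\mu_2(s+\mu_2-a)(\mu_1+\mu_2-a)},
\end{align*}
where the excluded values of $s$ follow by continuity. This is \eqref{eq:G1}, because $(\mu_1-a)(s+\mu_1+\mu_2-a)=(s+\mu_1-a)(\mu_1+\mu_2-a)-s\mu_2$. The case $N=1$ is complete.

\subsection{Two Test Functions}

Now let $b>0$ and $s\ge a$, and consider the line of the two shared queues. Here $L=S+b(A-1)$, where $S$ is the generator of the services alone. The signed measure $\eta=(\lambda\pi_s-b\pi)/a$ has total mass one, and \eqref{eq:basic} gives
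\begin{align}\label{eq:eta}
\eta(s-L)=\pi(\mu_0-bA).
\end{align}
Define $P(z)=\sum_{k\ge0}\eta(0,k)(\mu_2/z)^k$. By domination, $\eta(0,k)=O((\lambda/\mu_2)^k)$, so $P$ is analytic for $|z|>\lambda$ and bounded at infinity.

\begin{Lemma}\label{lem:P}
We have $G(s)=\dfrac a{\lambda s}\big(1-P(z_0)\big)$.
\end{Lemma}
\begin{IEEEproof}
Put $q=b/\mu_0$ and $\phi=(1-q)\sum_{j\ge0}q^jA^jh$, so that $(\mu_0-bA)\phi=sh$. Then $\phi(k)$ is the mean time to empty the line when a geometric batch of at least one packet is added to state $k$ and nothing else arrives. For $k_1\ge1$, conditioning on the first service gives $S\phi=-1$.

For $k_1=0$ and $k_2\ge1$, run the states $(0,k_2)$ and $(0,k_2-1)$ with the same batch and service clocks. The last packet of the batch finds one more packet at the second queue in the first system, unless that queue has emptied earlier, in which case the systems agree. Until this packet reaches it, the second queue gains other packets at rate $q\mu_1$ and is served at rate $\mu_2$, while the last packet arrives at rate $(1-q)\mu_1$. The probability of emptying earlier is therefore $r^{k_2}$, where $r\le1$ solves $(\mu_1+\mu_2)r=\mu_2+q\mu_1r^2$. By \eqref{eq:zi}, $r=\mu_2/z_0$. Hence
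\begin{align*}
S\phi(0,k_2)=-\mu_2\big(\phi(0,k_2)-\phi(0,k_2-1)\big)=r^{k_2}-1.
\end{align*}
As $S\phi(0,0)=0$, we obtain $(s-L)\phi=sh+1-\one_{\{k_1=0\}}r^{k_2}$ in every state. Applying \eqref{eq:eta} to $\phi$ gives $1-P(z_0)=s(\pi-\eta)h$. The claim follows from $\pi-\eta=\lambda(\pi-\pi_s)/a$.
\end{IEEEproof}

To find $P(z_0)$, put $C=(1-\lambda/\mu_1)(1-\lambda/\mu_2)$ and
\begin{align*}
V(z)=z(\sigma-z)+\frac cz,\qquad F(z)=\frac{P(z)}{(z-\mu_1)(z-\mu_2)\big(V(z)-V(\mu_0)\big)}.
\end{align*}
If $x+y+z=\sigma$ and $xyz=c$, then $V(x)=V(y)=V(z)=xy+yz+zx$, and
\begin{align}\label{eq:cubic}
(t-x)(t-y)(t-z)=t\big(V(z)-V(t)\big).
\end{align}

\begin{Lemma}\label{lem:F}
Suppose that $x+y+z=\sigma$, $xyz=c$, $|y|>\lambda$, $|z|>\lambda$, and $|yz|>\lambda\mu_2$. Then, wherever the denominators are nonzero,
\begin{align}\label{eq:F}
F(z)-F(y)=C\mu_0\,\frac{yz(y-z)}{W(y)W(z)}.
\end{align}
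\end{Lemma}
\begin{IEEEproof}
The function $f(k)=(x/b)^{k_1}(\mu_2/z)^{k_2}$ is $\pi$-integrable, and
\begin{align*}
Lf=\big(x-b+(y-\mu_1)\one_{\{k_1>0\}}+(z-\mu_2)\one_{\{k_2>0\}}\big)f.
\end{align*}
With $Q(x)=\sum_k\eta(k,0)(x/b)^k$, applying \eqref{eq:eta} to $f$ gives
\begin{align*}
(y-\mu_1)P(z)+(z-\mu_2)Q(x)=\frac{C(\mu_0-x)\,yz^2}{(yz-\lambda\mu_2)(z-\lambda)}.
\end{align*}
Multiply by $y-\mu_2$ and subtract the same equation with $y$ and $z$ exchanged. This eliminates $Q$. Since $z(y-\mu_2)(y-\lambda)-y(z-\mu_2)(z-\lambda)=(y-z)(yz-\lambda\mu_2)$, we obtain
\begin{align*}
(y-\mu_1)(y-\mu_2)P(z)-(z-\mu_1)(z-\mu_2)P(y)=\frac{C(\mu_0-x)\,yz(y-z)}{(y-\lambda)(z-\lambda)}.
\end{align*}
By \eqref{eq:cubic} with $t=\mu_0$, this is \eqref{eq:F}.
\end{IEEEproof}

\subsection{Evaluation by Residues}

Let $\Gamma$ be the smooth curve formed by $\zeta_x$ and $\bar\zeta_x$ for $0<x\le\sigma-2\xi$. It lies in the strip $\xi\le\mathrm{Re}\,z<\sigma/2$, is unbounded in both directions, and meets the real axis only at $\xi$. The inequality $x(\sigma-x)^2\le4c$ holds on this range of $x$ but fails at $x=b$. Hence $x<b$ and $|\zeta_x|^2=c/x>\mu_1\mu_2$, so Lemma~\ref{lem:F} applies to $(x,\bar\zeta_x,\zeta_x)$.

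The function $FV'$ is meromorphic for $|z|>\lambda$ and is $O(|z|^{-3})$ at infinity. Integrating downward along $\Gamma$, the sum of its residues to the right of $\Gamma$ equals
\begin{align}\label{eq:res}
\frac1{2\pi\mathrm{i}}\int_0^{\sigma-2\xi}\big(F(\zeta_x)-F(\bar\zeta_x)\big)V'(x)\,\mathrm{d}x=C\mu_0J(s).
\end{align}
Here we used $V(\zeta_x)=V(\bar\zeta_x)=V(x)$, \eqref{eq:F}, and $V'(x)=-|\zeta_x-x|^2/x$.

It remains to add up the residues. The equation $V(z)=V(\mu_i)$ has three positive roots, namely $\mu_i$ and the two roots of \eqref{eq:zi}. Since $\xi$ is the larger of the two positive zeros of $V'$, Rolle's theorem places it between the two largest roots, strictly unless they coincide. The only possible poles on or to the right of $\Gamma$ are therefore $\mu_1$, $\mu_2$, and $\max(\mu_0,z_0)\ge\xi$. By \eqref{eq:zi}, if $z_0\ne\mu_0$, the residue at $z_0$ is
\begin{align*}
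R=\frac{\mu_0P(z_0)}{s\mu_1\mu_2}.
\end{align*}
Recall that $m=\mu_i$ is the largest of $\mu_0,\mu_1,\mu_2$.
\begin{itemize}
\item If $m<\xi$, the only pole is $z_0$, and the sum is $R$.
\item If $m=\xi$, then $z_i=m$. For $i\ne0$, we have $z_0>m$, and the zero of $V'$ cancels the simple pole of $F$ at $m$. For $i=0$, the only pole is $z_0\in\Gamma$. It is simple with residue $2R$ and counts with weight $1/2$, as \eqref{eq:res} is then a principal value. Either way, the sum is $R$.
\item If $m>\xi$, then $\mu_j,\mu_l<z_i<\xi$. The poles are $m$ and, when $i\ne0$, also $z_0>m$. Both $m$ and $z_i$ are simple roots of $V=V(m)$. Hence $V(y)=V(z)$ defines a conformal map $z\mapsto y$ near $m$ that sends $m$ to $z_i$. Lemma~\ref{lem:F} applies to these pairs with $x=c/(yz)$, since $z_i>\lambda$ and $m\ge\mu_2$. Multiplying \eqref{eq:F} by $\mathrm{d}V(z)=\mathrm{d}V(y)$ and taking residues gives
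\begin{align*}
\Res_m(FV')-\Res_{z_i}(FV')=C\mu_0\,\frac{z_im(z_i-m)V'(m)}{W(z_i)W'(m)}=-C\mu_0K(s),
\end{align*}
where the last step uses \eqref{eq:zi} and \eqref{eq:K}. The residue at $z_i$ is $R$ if $i=0$. It is zero otherwise, since then $V(z_i)=V(m)>V(z_0)=V(\mu_0)$. The sum is thus $R-C\mu_0K(s)$.
\end{itemize}
In every case, \eqref{eq:res} gives $R=C\mu_0(J(s)+K(s))$, i.e.,
\begin{align*}
P(z_0)=s(\mu_1-\lambda)(\mu_2-\lambda)\big(J(s)+K(s)\big).
\end{align*}
Lemma~\ref{lem:P} now yields \eqref{eq:G2}, which completes the proof.

\section{Proof for Corollary~\ref{cor:local}}\label{app:B}

Little's law and Lemmas~\ref{lem:age} and~\ref{lem:peel} apply unchanged, so we only need the saving of one shared queue. Applying $\pi_s(s-L)=s\pi$ to $h(k)=(k+1)/\mu_1$ gives
\begin{align*}
sG(s)=1-b/\mu_1-\pi_s(0).
\end{align*}
The function $f(k)=(\mu_1/y)^k$ satisfies $(s-L)f=(y-\mu_1)\one_{\{k=0\}}$. Applying the same equation to $f$ gives
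\begin{align*}
\pi_s(0)=\frac{sy\,(1-\lambda/\mu_1)}{(y-\mu_1)(y-\lambda)}=\left(1-\frac\lambda{\mu_1}\right)\frac{y-b}{y-\lambda}.
\end{align*}
Together these give \eqref{eq:Gl}.

\section{Proof for Theorem~\ref{thm:comp}}\label{app:C}

\emph{Part 1.} Use the notation of \eqref{eq:single}, and for $i=1,3$ put
\begin{align*}
\theta_i=\frac a{\mu_2d_{2i}}+\frac{a\mu_2(\mu_2-a)(\mu_i^{-2}-\mu_2^{-2})}{(\mu_2-\mu_i)d_{2i}}=\frac a{\mu_i^2}+\frac{a(\mu_i-a)}{\mu_2\mu_id_{2i}}.
\end{align*}
At $b=0$, with the factor restored, the functions of \cite{Tang} become $\Phi_{L,D}=0$ and
\begin{align*}
\Phi_{B,D}=\frac{\theta_1}{\mu_1-a},\qquad
\Phi_{B,U}=\frac{\mu_1\theta_1}{(\mu_3-a)d_{13}},\qquad
\Phi_{L,U}=\frac{\mu_1(\mu_1-a)(\theta_3-\theta_1)}{(\mu_3-a)(\mu_1-\mu_3)d_{13}}.
\end{align*}
The last two add up to
\begin{align*}
\frac a{\mu_3^2(\mu_3-a)}+\frac a{\mu_1\mu_3d_{13}}+\frac a{\mu_2\mu_3d_{23}}-\frac a{d_{12}d_{13}d_{23}}.
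\end{align*}
Substituting into \eqref{eq:old} and using $\frac1\mu+\frac{a^2}{\mu^2(\mu-a)}=\frac1{\mu-a}-\frac a{\mu^2}$ gives \eqref{eq:single}.

\emph{Part 2.} For the two shared queues, $0\le h(k)-(k_1+1)/\mu_1\le(k_1+k_2+1)/\mu_2$. Since $\pi$ dominates $\pi_s$, the saving $G$ tends to \eqref{eq:Gl} as $\mu_2\to\infty$. With the given rates, $y=8$ for $s=1$ and $y=12$ for $s=4$. Thus $G(1)\to1/9$, $G(4)\to1/28$, and
\begin{align*}
\Delta\to\frac73-\frac1{16}-\frac19+\frac1{112}=\frac{1093}{504}.
\end{align*}
In the same limit, the first line of \eqref{eq:old} tends to $17/12$, and $\Phi_{B,D}$, $\Phi_{L,D}$, and $\Phi_{B,U}$ tend to $5/12$, $1/4$, and $1/50$. Moreover, $\Phi_{L,U}$ tends to $-1/240+1/12$ as printed, and to $-1/240+1/60$ with the factor restored. Hence $\Delta^\circ\to873/400$ and $\Delta^*\to2539/1200$. The three limits are strictly ordered as claimed.

\emph{Part 3.} If $\Delta$ were rational, so would be its limit as $\mu_2\to\infty$ and then $\nu\to\infty$. By the convergence shown in Part~2, this limit is
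\begin{align*}
\frac1a+\frac1{\mu_1-\lambda}-\frac{y-\mu_1}{\mu_1(y-\lambda)},\qquad 2y=\lambda+\mu_1+\sqrt{(\lambda+\mu_1)^2-4b\mu_1}.
\end{align*}
Then $y$ would be rational too. In the independent variables $\lambda,\mu_1,b$, however, the radicand has degree one in $b$, so it is not the square of a rational function.

\end{document}
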